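# A short convergence proof for two outer approximation schemes for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable monotone Lipschitz variational inequality in a real Hilbert space, with finitely many convex constraints having Lipschitz gradients. At solutions, the cost mapping is assumed to be bounded in terms of the active constraint gradients. Under an explicit step size restriction, Trang, Thanh, Thach and Anh showed that an extragradient mapping built from the linearized constraints is strongly quasi-nonexpansive, that its iterates converge weakly, and that its Halpern iterates converge strongly. We give a short self-contained proof of these statements with the same constants and parameter ranges. It uses no Lagrange multipliers, and it obtains strong convergence without a preliminary boundedness argument or an analysis of the monotonicity of the errors. The Slater condition and a weak continuity hypothesis of the original theorems are not needed.

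**Keywords.** Halpern iteration; Outer approximation; Quasi-nonexpansiveness; Variational inequalities.

**2020 Mathematics Subject Classification.** 65K10, 90C25, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $I=\{1,\dots,m\}$, and
$$Q=\{x\in H: c_i(x)\le 0\ \text{ for all } i\in I\},$$
where the functions $c_i:H\to\mathbb R$ are convex and differentiable. Given $A:H\to H$, the variational inequality VI$(Q,A)$ asks for a point of
$$\Theta=\{q\in Q:\langle Aq,u-q\rangle\ge 0\ \text{ for all } u\in Q\}.$$

Korpelevich's extragradient method [9] requires two projections onto $Q$ per step. Censor, Gibali and Reich [2] replaced the second by a projection onto a half-space. Kraikaew and Saejung [10] combined that method with Halpern's iteration [4] to obtain strong convergence. Linearizing the constraints, as in Fukushima [3], removes the first projection onto $Q$ as well. Extragradient methods of this type were studied by He and Wu [5] and by He, Wu, Gibali and Dong [6], under a bound on $A$ in terms of the constraint gradients. For finite-dimensional complexity results on other methods with linearized constraints, see [18, 19].

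For $\chi,\gamma,\zeta>0$, Trang, Thanh, Thach and Anh [16] introduced the mappings
$$\Psi x=P_{C_x}(x-\chi Ax),\qquad Tx=P_{W_x}\big(x-\chi\zeta A\Psi x\big),$$
where $P$ denotes the metric projection and
$$\begin{aligned}
C_x&=\{u\in H: c_i(x)+\langle\nabla c_i(x),u-x\rangle\le0\ \text{ for all } i\in I\},\\
W_x&=\{u\in H:\langle x-\chi Ax-\Psi x,\,u-\Psi x\rangle\le\gamma\|x-\Psi x\|^2\}.
\end{aligned}$$
Their main result is the strong quasi-nonexpansiveness of $T$, together with the weak convergence of its iterates and the strong convergence of its Halpern iterates [16, Theorems 2.3, 3.2 and 3.3]. We prove all three statements under assumptions (C1)–(C4) and the parameter restriction (2.1) below. The proof is simpler in three places.

*First*, the point $\Psi x$ may be infeasible. In [16], the resulting error is controlled through the multiplier representation of solutions from [7, 14]. We control it by testing the variational inequality along one explicit direction (Lemma 2.1).

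*Second*, weak limits are identified in [16] by passing to the limit in the moving sets $C_x$, under an extra weak continuity assumption on $A$. We test only against the fixed set $Q$ and use Minty's argument [13], as is done in [10] for exact projections (Lemma 2.2).

*Third*, strong convergence is proved in [16] by a two-case argument of the kind introduced by Maingé [11]. The shortest earlier argument we know for this step is that of Khatibzadeh and Mohebbi [8, Theorem 2.3]. It establishes boundedness, examines the subsequences along which the error asymptotically does not decrease, and concludes by a lemma of Saejung and Yotkaew [15]. We start from the same norm identity as [8], but keep the residual, divided by the Halpern parameter, in the error term. One estimate then holds along the whole sequence, and those three steps disappear (Theorem 3.2).

Section 2 treats the mappings $\Psi$ and $T$, and Section 3 treats the two schemes. No result of the papers cited above is used without proof.

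## 2. The Solution Mappings

We write $\rightharpoonup$ for weak convergence and put $I_q=\{i\in I:c_i(q)=0\}$. The assumptions are as follows.

- **(C1)** $\Theta\ne\emptyset$.
- **(C2)** $A$ is monotone and $L$-Lipschitz on $H$.
- **(C3)** Each $c_i$ is convex and differentiable, and $\nabla c_i$ is $L_i$-Lipschitz. We put $\mathcal L=\frac12\max_{i\in I} L_i$.
- **(C4)** There is $M>0$ such that $\|Aq\|\le M\|v\|$ whenever $q\in\Theta$ and $v\in\operatorname{conv}\{\nabla c_i(q):i\in I_q\}$.

These are the assumptions of [16], with (C4) required only at solutions; see also Remark 3.1. The parameter restriction of [16, (2.8)] can be written as
$$\chi>0,\qquad\gamma>0,\qquad 0<\zeta<1,\qquad 2\gamma+\chi(L+2M\mathcal L)<1.\tag{2.1}$$

We take for granted that bounded sequences have weakly convergent subsequences, that the norm is weakly lower semicontinuous, and that for a nonempty closed convex set $D$,
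$$\langle x-P_Dx,\,u-P_Dx\rangle\le0\qquad(x\in H,\ u\in D).\tag{2.2}$$
If $z=P_D(x-g)$ and $u\in D$, then (2.2) reads $\langle x-z,u-z\rangle\le\langle g,u-z\rangle$. Expanding the square gives
$$\|z-u\|^2\le\|x-u\|^2-\|x-z\|^2+2\langle g,u-z\rangle.\tag{2.3}$$

Under (C1)–(C3), we have $Q\subset C_x\subset W_x$, by convexity and (2.2). In particular, $\Psi$ and $T$ are well defined. Since $y=\Psi x$ belongs to $C_x$,
$$c_i(y)\le\int_0^1\big\langle\nabla c_i(x+t(y-x))-\nabla c_i(x),\,y-x\big\rangle\,dt\le\mathcal L\|x-y\|^2\qquad(i\in I).\tag{2.4}$$

We also recall Minty's description [13] of the solution set:
$$\Theta=\{p\in Q:\langle Au,p-u\rangle\le0\ \text{ for all }u\in Q\}.\tag{2.5}$$
The inclusion $\subset$ follows from monotonicity. For the converse, take $u=p+t(u'-p)$ with $u'\in Q$, divide by $t$, and let $t\downarrow0$. By (2.5), $\Theta$ is closed and convex.

The first lemma is an exact penalty inequality. Its proof tilts a direction into the feasible set, as is customary under the Mangasarian–Fromovitz condition [12].

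**Lemma 2.1.** *Assume (C3) and (C4). If $q\in\Theta$, $y\in H$, $\varepsilon\ge0$ and $c_i(y)\le\varepsilon$ for all $i\in I$, then $\langle Aq,q-y\rangle\le M\varepsilon$.*

*Proof.* We may suppose that $Aq\ne0$. If $\langle\nabla c_i(q),h\rangle<0$ for all $i\in I_q$, then $q+th\in Q$ for small $t>0$, so $\langle Aq,h\rangle\ge0$. In particular $I_q\neq\emptyset$, since otherwise this would apply to $h=-Aq$.

Let $w$ be the point of least norm in $\operatorname{conv}\{\nabla c_i(q):i\in I_q\}$. By (C4), $0<\|Aq\|\le M\|w\|$. By (2.2), $\langle\nabla c_i(q),w\rangle\ge\|w\|^2$ for $i\in I_q$. For $\sigma>\varepsilon$, put $h=y-q-\sigma w/\|w\|^2$. Convexity gives
$$\langle\nabla c_i(q),h\rangle\le c_i(y)-\sigma<0\qquad(i\in I_q).$$
Hence $\langle Aq,h\rangle\ge0$, that is,
$$\langle Aq,q-y\rangle\le-\sigma\langle Aq,w\rangle/\|w\|^2\le M\sigma.$$
Let $\sigma\downarrow\varepsilon$. $\square$

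**Lemma 2.2.** *Assume (C1)–(C3) and let $\chi>0$. If $x^k\rightharpoonup p$ and $\|x^k-\Psi x^k\|\to0$, then $p\in\Theta$.*

*Proof.* Put $y^k=\Psi x^k$, so that $y^k\rightharpoonup p$. By convexity and (2.4),
$$c_i(p)\le\mathcal L\|x^k-y^k\|^2-\langle\nabla c_i(p),y^k-p\rangle\to0.$$
Thus $p\in Q$. For $u\in Q\subset C_{x^k}$, monotonicity and (2.2) give
$$\chi\langle Au,y^k-u\rangle\le\chi\langle Ay^k,y^k-u\rangle\le\big\langle x^k-y^k-\chi(Ax^k-Ay^k),\,y^k-u\big\rangle.$$
The right-hand side tends to $0$, because $A$ is Lipschitz and $\{y^k\}$ is bounded. Hence $\langle Au,p-u\rangle\le0$, and (2.5) applies. $\square$

Define the residual
$$R(x)=(1-\zeta)\|x-Tx\|^2+\zeta(1-2\gamma-\chi L-2\chi M\mathcal L)\|x-\Psi x\|^2+\zeta(1-\chi L)\|Tx-\Psi x\|^2.$$
Its three coefficients are positive under (2.1). Given Lemma 2.1, the next estimate is the usual extragradient computation [2, 9, 16].

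**Theorem 2.1.** *Assume (C1)–(C4) and (2.1). Then*
$$\|Tx-q\|^2\le\|x-q\|^2-R(x)\qquad(x\in H,\ q\in\Theta),\tag{2.6}$$
*and $\operatorname{Fix}T=\operatorname{Fix}\Psi=\Theta$. In particular, $T$ is strongly quasi-nonexpansive with constant $1-\zeta$.*

*Proof.* Put $y=\Psi x$, $z=Tx$, $r=\|x-y\|$ and $s=\|z-y\|$. Since $q\in W_x$, inequality (2.3) gives
$$\|z-q\|^2\le\|x-q\|^2-\|x-z\|^2+2\zeta\chi\langle Ay,q-z\rangle.$$
Split the last inner product as follows:
$$\begin{aligned}
\chi\langle Ay,q-z\rangle={}&\chi\langle Ay,q-y\rangle+\chi\langle Ax-Ay,z-y\rangle\\
&+\langle x-\chi Ax-y,z-y\rangle-\langle x-y,z-y\rangle.
\end{aligned}$$
By monotonicity, (2.4) and Lemma 2.1, the first term is at most $\chi\langle Aq,q-y\rangle\le\chi M\mathcal Lr^2$. The second is at most $\chi L(r^2+s^2)/2$. The third is at most $\gamma r^2$, since $z\in W_x$. The fourth, with its sign, equals $(\|x-z\|^2-r^2-s^2)/2$. Substitution gives (2.6).

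Taking $x=q$ in (2.6) yields $R(q)=0$, so $Tq=\Psi q=q$. If $Tx=x$, then (2.6) yields $R(x)=0$, so $\Psi x=x$. If $\Psi x=x$, then Lemma 2.2, applied to a constant sequence, gives $x\in\Theta$. $\square$

## 3. The Outer Approximation Schemes

Both convergence theorems follow from (2.6) and Lemma 2.2. For the first, we use the classical argument for Fejér monotone sequences; compare [1, Theorem 2.16].

**Theorem 3.1.** *Assume (C1)–(C4) and (2.1). Let $x^0\in H$, $y^k=\Psi x^k$ and $x^{k+1}=Tx^k$. Then $P_\Theta x^k$ converges strongly to a point $\bar x\in\Theta$, and both $\{x^k\}$ and $\{y^k\}$ converge weakly to $\bar x$.*

*Proof.* By (2.6), $\|x^k-q\|$ is nonincreasing for every $q\in\Theta$, and $\sum_kR(x^k)<\infty$. Thus $\{x^k\}$ is bounded and $\|x^k-y^k\|\to0$.

Put $p^k=P_\Theta x^k$ and $d_k=\|x^k-p^k\|$. For $n\ge k$, inequality (2.3) with $g=0$ gives
$$\|p^n-p^k\|^2\le\|x^n-p^k\|^2-d_n^2\le d_k^2-d_n^2.$$
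So $\{d_k\}$ is nonincreasing and $\{p^k\}$ is Cauchy, with a limit $\bar x\in\Theta$.

Any weak cluster point $p$ of $\{x^k\}$ lies in $\Theta$ by Lemma 2.2. Hence $\langle x^k-p^k,p-p^k\rangle\le0$. Passing to the limit along a subsequence converging weakly to $p$, we get $\|p-\bar x\|^2\le0$. Therefore $x^k\rightharpoonup\bar x$, and also $y^k\rightharpoonup\bar x$. $\square$

**Theorem 3.2.** *Assume (C1)–(C4) and (2.1). Let $\{\alpha_k\}\subset(0,1)$ satisfy $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Let $x^0\in H$ and*
$$y^k=\Psi x^k,\qquad x^{k+1}=\alpha_kx^0+(1-\alpha_k)Tx^k.$$
*Then $\{x^k\}$ and $\{y^k\}$ converge strongly to $q=P_\Theta x^0$.*

*Proof.* Put $z^k=Tx^k$, $a_k=\|x^k-q\|^2$ and $d=\|x^0-q\|$. By (2.6),
$$\begin{aligned}
a_{k+1}&=\alpha_kd^2+(1-\alpha_k)\|z^k-q\|^2-\alpha_k(1-\alpha_k)\|x^0-z^k\|^2\\
&\le(1-\alpha_k)a_k+\alpha_k(d^2-e_k),
\end{aligned}\tag{3.1}$$
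where
$$e_k=(1-\alpha_k)\Big(\|x^0-z^k\|^2+\frac{R(x^k)}{\alpha_k}\Big).$$

We claim that $\liminf_k e_k\ge d^2$. Otherwise $e_k\le b<d^2$ along a subsequence. Along it, $z^k$ is bounded and $R(x^k)\to0$, so $x^k-z^k\to0$ and $x^k-y^k\to0$. Along a further subsequence, $z^k$ and $x^k$ therefore converge weakly to a common point $p$, which lies in $\Theta$ by Lemma 2.2. Weak lower semicontinuity of the norm gives $\|x^0-p\|^2\le b<d^2$. This contradicts $d=\operatorname{dist}(x^0,\Theta)$.

Let $\varepsilon>0$. By the claim and (3.1), there is $N$ such that $a_{k+1}-\varepsilon\le(1-\alpha_k)(a_k-\varepsilon)$ for $k\ge N$. Since $\sum_k\alpha_k=\infty$,
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)\to0.$$
As $\varepsilon$ is arbitrary, $x^k\to q$. Finally, $R(x^k)\le a_k\to0$ by (2.6), so $y^k\to q$. $\square$

The identity in (3.1) and the use of weak lower semicontinuity appear in [8]. The final recursion is the elementary one behind Xu's lemma [17]. Dividing a residual by $\alpha_k$ is also a known device, used in work on split feasibility and split fixed point problems. What shortens the proof is their combination: an upper bound on $e_k$ supplies the boundedness, the vanishing residual and the contradiction at once.

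**Remark 3.1.** The wording of (C4) in [16] allows $M$ to depend on the point, although a single $M$ appears in the step size restriction there. Our proofs also cover the pointwise reading, provided that (2.1) holds for each value $M=M(q)$, $q\in\Theta$. Indeed, (2.6) at $q$ uses (C4) only at $q$, so the only change is that $R$ depends on $q$. In Theorem 3.2, (C4) is needed only at the point $P_\Theta x^0$.

**Remark 3.2.** Lemma 2.1 also gives the estimate for $\Psi$ in [16, Theorem 2.4]. Assume (C1)–(C4), let $A$ be $\eta$-strongly monotone on $H$, and let $\chi,\tau>0$. For $q\in\Theta$, $y=\Psi x$ and $r=\|x-y\|$,
$$\begin{aligned}
\langle Ax,q-y\rangle&=\langle Ax-Aq,q-x\rangle+\langle Ax-Aq,x-y\rangle+\langle Aq,q-y\rangle\\
&\le-(\eta-\tau L)\|x-q\|^2+\Big(\frac L{4\tau}+M\mathcal L\Big)r^2.
\end{aligned}$$
With $\delta=1-2\chi(\eta-\tau L)$, inequality (2.3) becomes
$$\|\Psi x-q\|^2\le\delta\|x-q\|^2-\Big[1-\chi\Big(\frac L{2\tau}+2M\mathcal L\Big)\Big]\|x-\Psi x\|^2.$$
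If $0<\delta<1$ and the bracket is nonnegative, the iterates of $\Psi$ converge linearly with ratio $\sqrt\delta$. The ratio $\delta$ printed in [16, Theorem 3.1] is not valid in general. For $H=\mathbb R$, $m=1$, $c_1(x)=x-1$, $Ax=x$, $x^0=1$, $\tau=1/4$ and small $\chi$, the iterates are $(1-\chi)^k$, whereas $\delta=1-3\chi/2<1-\chi$.

## References

[1] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367-426.

[2] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318-335.

[3] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58-70.

[4] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[5] S. He, T. Wu, A modified subgradient extragradient method for solving monotone variational inequalities, J. Inequal. Appl. 2017 (2017), 89.

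[6] S. He, T. Wu, A. Gibali, Q.L. Dong, Totally relaxed, self-adaptive algorithm for solving variational inequalities over the intersection of sub-level sets, Optimization 67 (2018), 1487-1504.

[7] S. He, H.K. Xu, Uniqueness of supporting hyperplanes and an alternative to solutions of variational inequalities, J. Global Optim. 57 (2013), 1375-1384.

[8] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979, 2016.

[9] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976), 747-756.

[10] R. Kraikaew, S. Saejung, Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces, J. Optim. Theory Appl. 163 (2014), 399-412.

[11] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899-912.

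[12] O.L. Mangasarian, S. Fromovitz, The Fritz John necessary optimality conditions in the presence of equality and inequality constraints, J. Math. Anal. Appl. 17 (1967), 37-47.

[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[14] H.Q. Nguyen, H.K. Xu, The supporting hyperplane and an alternative to solutions of variational inequalities, J. Nonlinear Convex Anal. 16 (2015), 2323-2331.

[15] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

[16] N.T. Trang, D.D. Thanh, H.T.C. Thach, P.N. Anh, A new approximation approach to variational inequality problems, Appl. Set-Valued Anal. Optim. 8 (2026), 373-392.

[17] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[18] Y. Yao, L.O. Jolaoso, Y. Shehu, J.C. Yao, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981, 2026.

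[19] L. Zhang, N. He, M. Muehlebach, Primal methods for variational inequality problems with functional constraints, arXiv:2403.12859, 2024.
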